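# EXACT COALESCENCE OF FKG GIBBS SAMPLERS WITHOUT SMALL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random scan Gibbs sampler for a law on $\mathbb R^d$ whose density with respect to a product measure satisfies the FKG lattice condition. When the state space has least and greatest elements, we show that an explicit monotone update makes the extreme paths meet exactly in mean time $O(t_{\rm mix}\log 2t_{\rm mix})$, where $t_{\rm mix}$ is the mixing time. The constant is absolute, and no continuity, density bound or minorization is assumed. This gives a perfect sampler which needs only to sample and evaluate the one-dimensional conditional densities. Without extreme elements we bound the meeting time of two ordered paths, and we reduce perfect sampling to a box when a suitable rejection envelope is known. Storage models and continuous ferromagnets serve as examples.

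## 1. Introduction.

Propp and Wilson [16] proved that monotone coupling from the past is nearly as fast as the chain it is built on. On a finite ordered space the mean coupling time is $O(t_{\rm mix}\log 2h)$, where $h$ is the size of the largest totally ordered subset. The user obtains exact samples at about the cost of approximate ones, and need not know $t_{\rm mix}$.

On a continuous space $h$ is infinite, and the upper and lower paths may never meet. Møller [14] stops once they are close and accepts a small error. Murdoch and Green [15] and Corcoran and Tweedie [3] recover exactness by regenerating all paths together on a small set. The user must then supply a minorization, and its constant enters the running time. Regeneration can also destroy monotonicity, which is why [3] constructs a separate upper process. In high dimensions there is a further difficulty: a random scan Gibbs sampler with nonatomic coordinates has no one-step small set of positive measure, and explicit multistep minorization constants are often exponentially small.

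Exact coalescence has been achieved for particular structures. Examples are location and scale families [20], slice samplers [13] and an autonormal model for images [6]. Closeness of paths gives total variation bounds when the kernel has a quantified regularity [12]. General reductions of perfect to approximate sampling are available for finite chains with a known mixing bound [5], and for chains which enter an atom with a known minimum probability [9]. We know of no earlier continuous counterpart of the Propp–Wilson bound which is free of constants depending on the model.

We prove one for single-site random scan Gibbs samplers under the FKG lattice condition. If the space has least and greatest elements, the coupling time $T$ of our update satisfies

$$\tfrac14\,t_{\rm mix}\ \le\ \mathsf E T\ \le\ 6\,t_{\rm mix}+6\,t_{\rm rel}\log(Ct_{\rm rel}),$$

where $t_{\rm rel}\le 2t_{\rm mix}$ is the relaxation time and $C$ is an absolute constant. The coordinates may be continuous, discrete or mixed. The density may vanish, be unbounded, or be merely measurable.

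The update is a Poisson race, a known device [2, 10, 11]. Under the lattice condition it is monotone, and the disagreements it leaves are on average at least comparable to the spread of the conditional law. The main new step is to show that this spread is rarely small. A spectral gap only bounds its mean. To control its lower tail we use the fact that Hellinger affinities of FKG conditional laws are submultiplicative along each coordinate. The regularity needed for exact coupling therefore follows from the mixing itself.

Section 2 fixes the setting and Section 3 describes the update. The coupling bounds are proved in Section 4. Section 5 turns them into algorithms, and Section 6 gives examples, beginning with the storage model of [3].

## 2. Gibbs samplers and backward coupling.

Let $d\ge2$ and let $m=m_1\otimes\cdots\otimes m_d$ be a product of probability measures on $\mathbb R$. Let $\pi(dx)=w(x)m(dx)$ be a probability measure which is not a point mass. We assume throughout that the Borel function $w:\mathbb R^d\to[0,\infty)$ satisfies the *lattice condition*

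$$w(x)w(x')\le w(x\wedge x')\,w(x\vee x'),\qquad x,x'\in\mathbb R^d. \tag{1}$$

Multiplying $w$ by positive functions of single coordinates preserves (1), so $\sigma$-finite measures $m_i$ are covered as well. The state space is $\mathsf X=\{w>0\}$, ordered coordinatewise. Its least and greatest elements, when they exist, are written $\hat0$ and $\hat1$.

Write $x^{i,y}$ for $x$ with its $i$th coordinate replaced by $y$. So that the sampler is defined, we assume that

$$Z_i(x)=\int w(x^{i,y})\,m_i(dy)$$

is finite for all $x\in\mathsf X$. Let $\pi_i(\cdot\mid x)$ have density $w(x^{i,y})/Z_i(x)$. If $Z_i(x)=0$, let it be the unit mass at $x_i$. This last case is $\pi$-null, but it occurs at the corners of models with hard constraints. The *Gibbs sampler* $P$ chooses $i$ uniformly and redraws $x_i$ from $\pi_i(\cdot\mid x)$. By (1),

$$w(x^{i,y'})\,w(u^{i,y})\le w(x^{i,y})\,w(u^{i,y'}),\qquad x\le u,\quad y\le y'. \tag{2}$$

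We use $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and put

$$D(n)=\sup_{x\in\mathsf X}\|P^n(x,\cdot)-\pi\|,\qquad t_{\rm mix}=\inf\{n:D(n)\le1/4\}.$$

As usual $D(kt_{\rm mix})\le2^{-k}$. The relaxation time $t_{\rm rel}\le\infty$ is the best constant in

$$\operatorname{Var}g(X)\le\frac{t_{\rm rel}}d\sum_{i=1}^d\mathsf E\operatorname{Var}(g(X)\mid X_{-i}),\qquad X\sim\pi, \tag{3}$$

where $X_{-i}$ omits coordinate $i$. Since $P$ is an average of orthogonal projections in $L^2(\pi)$, its norm on functions of mean zero is $1-1/t_{\rm rel}$. We also have

$$d\le t_{\rm rel}\le2t_{\rm mix}. \tag{4}$$

For the first inequality, let $g$ depend on one coordinate. For the second, the self-adjoint operator $P^n-\pi$ has norm at most $2D(n)$ on $L^\infty$, hence on $L^1$ and on $L^2$. Thus $(1-1/t_{\rm rel})^{t_{\rm mix}}\le1/2$.

We shall write the chain as $X_{n+1}=f(X_n,\xi_n)$ with i.i.d. $\xi_n$, and drive all paths by the same $\xi_n$. Call $f$ *monotone* if $f(x,\xi)\le f(u,\xi)$ almost surely for each pair $x\le u$. Ordered initial states which are independent of the $\xi_n$ then give ordered paths. For $a\le b$ let $T_{a,b}$ be the meeting time of the paths from $a$ and $b$, and put $T=T_{\hat0,\hat1}$.

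The arguments of [4, 16] apply to any monotone $f$. Sandwiching a stationary path, and restarting from the extremes, give respectively

$$D(n)\le\mathsf P(T>n),\qquad \mathsf P(T>n+r)\le\mathsf P(T>n)\,\mathsf P(T>r). \tag{5}$$

The backward coupling time is the least $n$ for which the extreme paths started at $-n$ agree at time zero. It has the law of $T$, and if it is almost surely finite the common value has law $\pi$. It is therefore enough to study $T$.

Below, $C$ denotes an absolute constant whose value may change between occurrences.

## 3. A monotone update which coalesces.

**3.1. *The Poisson race.*** Let $\xi$ consist of a uniform index $i$, an i.i.d. sequence $Y_1,Y_2,\ldots$ with law $m_i$, and the arrival times $S_1<S_2<\cdots$ of an independent unit rate Poisson process. If

$$w(x^{i,Y_k})/S_k$$

has a positive maximum at a unique $k$, call $k$ the *winner* for $x$ and set $f(x,\xi)=x^{i,Y_k}$. Otherwise set $f(x,\xi)=x$. We use this update from now on.

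Parts (i) and (ii) of the next lemma are known [2, 10, 11]. Part (iii) is the familiar monotonicity of maximizers of supermodular functions [18].

LEMMA 3.1. *Fix $x,u\in\mathsf X$ and condition on the index $i$.*

(i) *The $i$th coordinate of $f(x,\xi)$ has law $\pi_i(\cdot\mid x)$.*

(ii) *The $i$th coordinates of $f(x,\xi)$ and $f(u,\xi)$ differ with probability at most $2\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid u)\|$.*

(iii) *If $x\le u$, then $f(x,\xi)\le f(u,\xi)$ almost surely.*

PROOF. First suppose that $Z_i(x),Z_i(u)>0$. Let $p,q$ be the two conditional densities and $\delta$ their total variation distance. The points $(Y_k,S_k/p(Y_k))$ with $p(Y_k)>0$ form a Poisson process of intensity $p(y)m_i(dy)\,dt$. The winner is its earliest point, which proves (i).

A point $(y,t)$ of the original process wins both races when there is no other point $(z,t')$ with

$$t'\le t\max\{p(z)/p(y),\ q(z)/q(y)\}.$$

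This region has measure at most $t(1+\delta)/\min\{p(y),q(y)\}$. By the Mecke formula, the probability of a common winner is at least

$$\int\frac{\min\{p,q\}}{1+\delta}\,dm_i=\frac{1-\delta}{1+\delta}\ge1-2\delta .$$

This proves (ii).

Let $k$ win for $x$ and $l$ for $u$, and suppose $Y_l<Y_k$. Multiplying the two strict inequalities between their scores gives

$$w(x^{i,Y_k})w(u^{i,Y_l})>w(x^{i,Y_l})w(u^{i,Y_k}).$$

If $x\le u$ this contradicts (2), so (iii) holds.

If $Z_i(x)=0$, then almost surely $w(x^{i,Y_k})=0$ for all $k$, and (i) holds. Every coupling with a point mass attains the total variation distance, which gives (ii). If $x\le u$ and $u$ had a winner with $Y_l<x_i$, then (2) with $y'=x_i$ would force $w(x^{i,Y_l})>0$. This proves (iii). The case $Z_i(u)=0$ is symmetric. □

**3.2. *The size of a disagreement.*** We measure each coordinate on its stationary quantile scale. This scale is used only in the analysis.

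Let $F_i$ be the distribution function of the $i$th marginal $\pi_i$ of $\pi$. A *rank* of $y$ is a random variable uniform on $[F_i(y-),F_i(y)]$, and we write $\phi_i(y)$ for its mean. If $y<y'$, a rank of $y$ never exceeds a rank of $y'$. The rank of a draw from $\pi_i$ is uniform on $[0,1]$. Put

$$\Phi(x)=\sum_{i=1}^d\phi_i(x_i),\qquad \sigma_i(x)=\mathsf E(V-V')^+,$$

where $V,V'$ are independent, each being the rank of a draw from $\pi_i(\cdot\mid x)$. We call $\sigma_i(x)$ the *spread*.

LEMMA 3.2. *If $l\le x\le u$ in $\mathsf X$, then*

$$\sigma_i(x)\,\|\pi_i(\cdot\mid u)-\pi_i(\cdot\mid l)\|\le\int\phi_i\,d\pi_i(\cdot\mid u)-\int\phi_i\,d\pi_i(\cdot\mid l).$$

PROOF. The laws $\pi_i(\cdot\mid l)$ and $\pi_i(\cdot\mid u)$ have densities $p,q$, with respect to some common measure, such that

$$p(y')q(y)\le p(y)q(y'),\qquad y<y'.$$

When both normalizers are positive this is (2). Otherwise one law is a point mass, and by Lemma 3.1(iii) the other lies on the appropriate side of it.

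Let $\delta$ be their distance, which we may assume positive. Write $q-p=\delta(\alpha-\beta)$, where $\alpha,\beta$ are the normalized positive and negative parts. By the last display, every point of $\{\beta>0\}$ lies below every point of $\{\alpha>0\}$.

Now $\alpha$ is $q$ reweighted by the nondecreasing function $(1-p/q)^+$, and $\beta$ is $p$ reweighted by the nonincreasing function $(1-q/p)^+$. Together with Lemma 3.1(iii), this gives the stochastic ordering

$$\beta\ \le\ p\ \le\ \pi_i(\cdot\mid x)\ \le\ q\ \le\ \alpha .$$

Let $V_\alpha,V_\beta$ be independent ranks of draws from $\alpha,\beta$. Then $V_\alpha\ge V_\beta$, so

$$\int\phi_i\,(q-p)=\delta\,\mathsf E(V_\alpha-V_\beta)^+\ge\delta\,\sigma_i(x).\qquad\square$$

The spread may be taken at any state between $l$ and $u$. We take it along a path whose law is dominated by $\pi$.

LEMMA 3.3. *Let the initial states $L_0\le X_0\le U_0$ and an event $G$ be jointly independent of $(\xi_n)_{n\ge0}$. Suppose that $\mathsf P(X_0\in\cdot\,,G)\le\pi$. Then for $0<s\le1$,*

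$$\mathsf P(L_n\ne U_n,\,G)\le de^{-n/d}+\sum_{i=1}^d\pi(\sigma_i<s)+\frac2s\,\mathsf E[\Phi(U_n)-\Phi(L_n);G]. \tag{6}$$

*If $L_0=\hat0$ and $U_0=\hat1$, the term $de^{-n/d}$ may be omitted.*

PROOF. Fix $i$ and put $\Delta=\phi_i(U_{n,i})-\phi_i(L_{n,i})\ge0$. Let $E_r$ be the event that $\xi_r$ is the last of $\xi_0,\ldots,\xi_{n-1}$ to choose $i$. It is independent of $G$ and of the three states at time $r$.

Condition on $E_r$, on $G$ and on these states. By Lemmas 3.1 and 3.2, the conditional probability that $L_{n,i}\ne U_{n,i}$ is at most $\mathbb 1\{\sigma_i(X_r)<s\}$ plus $2/s$ times the conditional mean of $\Delta$. Invariance gives $\mathsf P(X_r\in\cdot\,,G)\le\pi$. Coordinate $i$ is never chosen with probability at most $e^{-n/d}$. Summing over $r$ and then over $i$ proves (6).

If $\hat0_i<\hat1_i$, then $\phi_i(\hat1_i)-\phi_i(\hat0_i)\ge1/2$. For the extreme paths, therefore, a disagreement at a coordinate never chosen has $2\Delta/s\ge1$, and is already covered by the last term. □

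## 4. Bounds on the coupling time.

**4.1. *The spread is rarely small.*** We use the four functions theorem of Ahlswede and Daykin [1], in the form given in Theorem 2.1 of [8]. It states that if nonnegative measurable functions on a finite product of real lines satisfy

$$g_1(z)g_2(z')\le g_3(z\wedge z')g_4(z\vee z')\quad\text{for all }z,z',$$

then $\int g_1\int g_2\le\int g_3\int g_4$ for any $\sigma$-finite product measure.

For nonnegative integrable functions, let $\rho(g,h)=\int\sqrt{gh}$ be the Hellinger affinity. Write $g\preceq h$ if $g(z)h(z')\le g(z\wedge z')h(z\vee z')$ for all $z,z'$. This relation is preserved by nonnegative linear combinations on either side.

LEMMA 4.1. *If $g\preceq\nu$, $\nu\preceq h$ and $\int\nu=1$, then $\rho(g,h)\le\rho(g,\nu)\,\rho(\nu,h)$.*

PROOF. Multiplying the two hypotheses and taking square roots gives

$$\sqrt{gh}\,(z)\;\nu(z')\le\sqrt{g\nu}\,(z\wedge z')\;\sqrt{\nu h}\,(z\vee z').$$

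Apply the four functions theorem. □

Suppose that the other coordinates revealed much about the fine position of coordinate $i$. By the lemma this information would accumulate over short distances and create a bottleneck, which the spectral gap forbids. The next result makes this quantitative.

PROPOSITION 4.2. *Suppose that $\tau=t_{\rm rel}/d$ is finite. Then for every $i$ and $0<s\le1$,*

$$\pi(\sigma_i<s)\le C\tau s\log^2(e/s). \tag{7}$$

PROOF. Put $k=\lfloor1/(4s)\rfloor$. Since $\tau\ge1$, we may assume $k\ge12$. Let $X\sim\pi$, let $V$ be a rank of $X_i$, and put $J=\max\{1,\lceil kV\rceil\}$. Then $J$ is uniform on $\{1,\ldots,k\}$.

*Step 1: ordering the conditional laws.* Let $\gamma_j(y)$ be the probability that a rank of $y$ gives $J=j$. Write $w(y,z)$ for the value of $w$ when $x_i=y$ and $x_{-i}=z$. Given $J=j$, the density of $X_{-i}$ is

$$\nu_j(z)=k\int\gamma_j(y)\,w(y,z)\,m_i(dy).$$

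If $j<j'$ and $\gamma_j(y)\gamma_{j'}(y')>0$, then $y\le y'$. Integrating (1) therefore gives $\nu_j\preceq\nu_{j'}$. Set

$$\rho_j=\rho(\nu_j,\nu_{j+1}),\qquad H=\sum_{j=1}^{k-1}(1-\rho_j).$$

*Step 2: excluding bottlenecks.* For every function $g$,

$$\operatorname{Var}g(J)\le\tau\,\mathsf E\operatorname{Var}(g(J)\mid X_{-i}). \tag{8}$$

Indeed, (3) gives this with $\mathsf E[g(J)\mid X_i]$ in place of $g(J)$. Passing to $g(J)$ adds $\mathsf E\operatorname{Var}(g(J)\mid X_i)$ both to the variance and to the mean conditional variance, and $\tau\ge1$.

Fix $1\le a<b\le k$, and put

$$\nu^-=k^{-1}\sum_{j<a}\nu_j,\qquad \nu^+=k^{-1}\sum_{j>b}\nu_j.$$

Use Lemma 4.1 to insert $\nu_a,\nu_{a+1},\ldots,\nu_b$ in turn between $\nu^-$ and $\nu^+$. All affinities here are at most one, so

$$\int\min\{\nu^-,\nu^+\}\le\rho(\nu^-,\nu^+)\le\prod_{j=a}^{b-1}\rho_j .$$

The conditional variance of $\mathbb 1\{J\le a\}$ is at most the smaller of $\mathsf P(J\le a\mid X_{-i})$ and $\mathsf P(J>a\mid X_{-i})$. Its mean is thus at most $\int\min\{\nu^-,\nu^+\}+\mathsf P(a\le J\le b)$. Writing $\bar a=\min\{a,k-a\}$, we obtain from (8)

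$$\frac{\bar a}{2k\tau}\le\prod_{j=a}^{b-1}\rho_j+\frac{b-a+1}k. \tag{9}$$

*Step 3: bounding $H$.* For $1\le a<k$ let $\ell(a)=\max\{1,\lfloor\bar a/(8\tau)\rfloor\}$, so that $\bar a/(16\tau)\le\ell(a)\le\bar a$. We claim that

$$\sum_{j=a}^{a+\ell(a)-1}(1-\rho_j)\le\log k. \tag{10}$$

This is clear if $\ell(a)=1$. Otherwise $\ell(a)+1\le\bar a/(4\tau)$. Then (9), with $b=a+\ell(a)$, bounds the product below by $\bar a/(4k\tau)\ge1/k$. Since $1-\rho\le-\log\rho$, (10) follows.

Starting at $a=1$, partition $\{1,\ldots,k-1\}$ into successive blocks $\{a,\ldots,a+\ell(a)-1\}$. On such a block $\bar j\le2\bar a$, so the sum of $1/\bar j$ over it is at least $1/(32\tau)$. The sum over all $j$ is at most $4\log k$. Hence there are at most $128\tau\log k$ blocks, and

$$H\le128\,\tau\log^2k. \tag{11}$$

*Step 4: returning to the spread.* Let $\kappa_j=\mathsf P(J=j\mid X_{-i})$ and $\kappa^*=\max_j\kappa_j$. Since $\min_j\kappa_j\le1/k$, the Cauchy–Schwarz inequality gives

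$$\Big(\kappa^*-\frac1k\Big)^2\le\Big(\sum_{j<k}|\kappa_{j+1}-\kappa_j|\Big)^2\le4\sum_{j<k}\big(\sqrt{\kappa_{j+1}}-\sqrt{\kappa_j}\big)^2 .$$

The density of $X_{-i}$ is $k^{-1}\sum_l\nu_l$, and $\kappa_j=\nu_j/\sum_l\nu_l$. The right side therefore has mean $8H/k$. As $k\ge12$, Markov's inequality gives

$$\mathsf P(\kappa^*>1/6)\le1152\,H/k.$$

If $\kappa^*\le1/6$, two conditionally independent copies of $J$ differ by at least two with probability at least $1/2$. Their ranks then differ by at least $1/k$. By symmetry $\sigma_i(X)\ge1/(4k)\ge s$ in this case. Now (7) follows from (11) and $k\ge1/(8s)$. □

**4.2. *Two ordered paths.*** The first theorem does not require extreme elements. Any path started between $a$ and $b$ has also coupled by time $T_{a,b}$.

THEOREM 4.3. *Under the assumptions of Section 2, use the race update. Let $a\le b$ in $\mathsf X$, and put*

$$\varepsilon_n=\|P^n(a,\cdot)-\pi\|+\|P^n(b,\cdot)-\pi\|.$$

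(i) *If $\varepsilon_n\to0$, as it does when the sampler is aperiodic and Harris recurrent, then $T_{a,b}<\infty$ almost surely.*

(ii) *If $t_{\rm rel}<\infty$, then for all $n,r\ge0$,*

$$\mathsf P(T_{a,b}>n+r)\le\varepsilon_n+Ct_{\rm rel}\,e^{-r/(3t_{\rm rel})}. \tag{12}$$

PROOF. Let $L,U$ start at $a,b$. Using extra randomness, retain $L_n$ with probability equal to the density of $P^n(a,\cdot)\wedge\pi$ relative to $P^n(a,\cdot)$, evaluated at $L_n$. Treat $U_n$ likewise, and let $G$ be the event that both are retained.

Then $\mathsf P(G^c)\le\varepsilon_n$. The measures $\mathsf P(L_n\in\cdot\,,G)$ and $\mathsf P(U_n\in\cdot\,,G)$ have $\pi$-densities $h_L,h_U$ with values in $[0,1]$ and equal integrals. Apply Lemma 3.3 from time $n$, with $L$ also serving as the middle path. This gives

$$\mathsf P(T_{a,b}>n+r)\le\varepsilon_n+de^{-r/d}+\sum_i\pi(\sigma_i<s)+\frac2s\,\Gamma_r, \tag{13}$$

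where $\Gamma_r=\mathsf E[\Phi(U_{n+r})-\Phi(L_{n+r});G]$.

For (i), the integrand in $\Gamma_r$ is nonnegative, so $\Gamma_r\le d\,\varepsilon_{n+r}$. For $\pi$-almost every $x$ the law $\pi_i(\cdot\mid x)$ is absolutely continuous with respect to $\pi_i$. The corresponding rank then has a Lebesgue density, so $\sigma_i(x)>0$. In (13) let $r\to\infty$, then $s\to0$, and then $n\to\infty$.

For (ii), put $v=r/t_{\rm rel}$. We have

$$\Gamma_r=\int(h_U-h_L)\,P^r(\Phi-\pi\Phi)\,d\pi\le de^{-v}.$$

Take $s=e^{-v/2}$. By (4) and (7), the last three terms of (13) total at most

$$t_{\rm rel}\big[e^{-v}+C(1+v/2)^2e^{-v/2}+2e^{-v/2}\big]\le Ct_{\rm rel}\,e^{-v/3}.\qquad\square$$

**4.3. *The extreme paths.*** When $\hat0$ and $\hat1$ exist, define

$$W_n=P^n\Phi(\hat1)-P^n\Phi(\hat0)\in[0,d].$$

This is the mean width of the sandwich on the quantile scale. It depends only on single-coordinate marginals. It is therefore the same for every monotone update, including the inverse distribution function update, whose paths may never meet.

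THEOREM 4.4. *Under the assumptions of Section 2, suppose that $\mathsf X$ has least and greatest elements, and use the race update.*

(i) *The mean coupling time satisfies*

$$\tfrac14\,t_{\rm mix}\le\mathsf ET\le6\,t_{\rm mix}+6\,t_{\rm rel}\log(Ct_{\rm rel}).$$

*In particular $\mathsf ET\le Ct_{\rm mix}\log(2t_{\rm mix})$.*

(ii) *If $t_{\rm rel}<\infty$, then*

$$\mathsf P(T>n)\le C\sqrt{t_{\rm rel}W_n}\;\log(e\,t_{\rm rel}/W_n),$$

*where the right side is zero if $W_n=0$.*

(iii) *If $W_n\le Ae^{-n/t_0}$ for all $n$, where $A,t_0\ge1$, then $\mathsf ET\le Ct_0\log(2At_0)$.*

(iv) *If $\mathsf X$ is a product set, there is a constant $c_\pi$, depending on the model, such that $D(n)\le\mathsf P(T>n)\le c_\pi D(n)$ for all $n$.*

PROOF. (i) By (5), $D(n)\le\mathsf ET/(n+1)$, which gives the lower bound. For the upper bound we may assume $t_{\rm mix}<\infty$. In (12) take $n=3t_{\rm mix}$ and $r=\lceil3t_{\rm rel}\log(4Ct_{\rm rel})\rceil$. Then $\mathsf P(T>n+r)\le1/2$, so $\mathsf ET\le2(n+r)$ by (5). The last assertion follows from (4).

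(ii) Apply Lemma 3.3 with a stationary middle path and with $G$ the sure event. With (7), this gives

$$\mathsf P(T>n)\le Ct_{\rm rel}\,s\log^2(e/s)+2W_n/s,\qquad0<s\le1. \tag{14}$$

If $W_n=0$, let $s\to0$. Otherwise put $R=t_{\rm rel}/W_n\ge1$ and $s=R^{-1/2}/\log(eR)$, and use $\log(e/s)\le2\log(eR)$.

(iii) Let $g$ be a Lipschitz function of $(\phi_1(x_1),\ldots,\phi_d(x_d))$. By sandwiching, $|P^ng-\pi g|\le c_gW_n$. The spectral measure of $g-\pi g$ is therefore carried by $[0,e^{-1/t_0}]$.

Such functions are dense in $L^2(\pi)$, because $\phi_i$ is injective on a set of full $\pi_i$-measure. Hence $1-1/t_{\rm rel}\le e^{-1/t_0}$, and so $t_{\rm rel}\le1+t_0$. Taking $s=e^{-n/(2t_0)}$ in (14) gives

$$\mathsf P(T>n)\le CAt_0\,e^{-n/(3t_0)}.$$

The bound on the mean follows from (5).

(iv) By (2), the ratio $w(x^{i,y})/w(\hat0^{i,y})$ is nondecreasing on the $i$th factor of $\mathsf X$. Again by (2), the quotient of its values at $y=\hat1_i$ and $y=\hat0_i$ is largest when $x=\hat1$. Call this largest value $R_i$. It is finite because $\mathsf X$ is a product.

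Each $\pi_i(\cdot\mid x)$ thus lies between $R_i^{-1}$ and $R_i$ times $\pi_i(\cdot\mid\hat0)$. It follows that $\pi_i(\cdot\mid x)\ge R_i^{-2}\pi_i$ and $\sigma_i(x)\ge R_i^{-4}/6$. With $s=\min_iR_i^{-4}/6$, Lemma 3.3 yields $\mathsf P(T>n)\le2W_n/s\le4dD(n)/s$. The other inequality is in (5). □

Part (iii) turns a geometric bound on the width of the sandwich into a bound on exact coupling, and hence on $t_{\rm mix}$. No regularity of the kernel has to be checked. Part (iv) shows that, in the absence of hard constraints, the tail of the backward coupling time has exactly the geometric rate of the chain.

We do not know whether the logarithm in (i) is necessary. The proofs use (1) in an essential way, and they do not cover Gibbs samplers whose conditional laws are only stochastically ordered.

## 5. Perfect sampling algorithms.

**5.1. *Spaces with extreme elements.*** Assume exact real arithmetic. Assume also that we can recognize when $Z_i(x)=0$, and that otherwise we can draw from $\pi_i(\cdot\mid x)$ and evaluate its normalized density. To avoid storing Poisson processes we use Wilson's read-once scheme [19].

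EXACT SAMPLING ALGORITHM. *Start with the current state $x=\hat0$.*

1. *Run the paths from $\hat0$ and $\hat1$ until they meet, and let $N$ be the number of steps.*
2. *With fresh randomness, run the paths from $\hat0$, $x$ and $\hat1$ for $N$ steps. Replace $x$ by the end of the middle path. Call the round successful if the outer paths have met.*
3. *Repeat Steps 1 and 2 until two rounds have been successful. Return the state which was current at the start of the last round.*

THEOREM 5.1. *In the setting of Theorem 4.4, suppose that $t_{\rm mix}<\infty$. Then the algorithm returns a draw from $\pi$. With the operations just described, it can be run using $O(t_{\rm mix}+t_{\rm rel}\log t_{\rm rel})$ conditional draws and density evaluations in expectation. The constant is absolute, and neither time need be known.*

PROOF. A round succeeds with probability $\alpha=\mathsf P(T\le N)\ge1/2$, since $N$ is an independent copy of $T$. Neither $\alpha$ nor the law $\nu$ of the state after a success depends on $x$. The kernel $\mathsf EP^N$ of a round therefore has the form $\alpha\nu+(1-\alpha)R$, where $R$ is the kernel given failure. Since it preserves $\pi$,

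$$\pi=\sum_{k\ge0}\alpha(1-\alpha)^k\nu R^k .$$

This is the law of the output. By Wald's identity the mean number of steps is at most $8\,\mathsf ET$.

It remains to perform a step at bounded mean cost. Let $p_1,\ldots,p_h$, with $h\le3$, be the conditional densities of the paths having $Z_i>0$, and let $\bar p$ be their average. Under the map $(y,t)\mapsto(y,t/\bar p(y))$, the race becomes one with proposals from $\bar p$ and weights $p_j/\bar p\le3$. Its winners are unchanged.

In this race $E_j=\min_kS_k\bar p(Y_k)/p_j(Y_k)$ is a unit exponential. Winner $j$ is identified as soon as $S_k\ge3E_j$. Given $E_j$, the number of losing points before time $3E_j$ is Poisson with mean $2E_j$. Thus each path requires at most four proposals in expectation, and a step requires at most twelve. Now apply Theorem 4.4(i). □

**5.2. *Unbounded spaces.*** A rejection envelope, even a very inefficient one, allows us to work on a box without introducing bias. As in [5], the expensive computation is made so seldom that its mean cost is bounded.

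Let $B=\{x:a\le x\le b\}$ with $a,b\in\mathsf X$. The function $w\mathbb 1_B$ satisfies (1), and its state space has extreme elements $a,b$. Theorem 5.1 therefore applies to $\pi(\cdot\mid B)$, with the mixing and relaxation times of the restricted sampler.

PROPOSITION 5.2. *Let $v$ be a positive multiple of $w$, and let $g\ge v$ be a probability density. Suppose that we can evaluate $v/g$ and draw from $g$ conditioned on $B$ or on $B^c$. Suppose also that we know $A\ge1$ and $\gamma=\int_{B^c}g\,dm$, and that*

$$\int_Bv\,dm\ge1/A,\qquad0<\gamma\le1/(4A^3).$$

*Then a draw from $\pi$ can be made from at most one draw from $\pi(\cdot\mid B)$ and, in expectation, at most $C$ proposals from $g$.*

PROOF. In ordinary rejection sampling, the number $N$ of proposals in $B$ before the next one in $B^c$ satisfies $\mathsf P(N=k)=\gamma(1-\gamma)^k$. Each of these is accepted with some probability $\alpha\ge1/A$.

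We reproduce this procedure in rounds. Draw $N$ and toss a coin with heads probability $(1-\alpha)^N$. On tails, return a draw from $\pi(\cdot\mid B)$. On heads, test one proposal from $B^c$, and begin a new round if it is rejected. The output has law $\pi$.

To make the coin, put $\beta=1-1/(2A)$ and first toss a $\beta^N$-coin. Only on heads, toss up to $N$ coins of probability $(1-\alpha)/\beta\le\beta$, stopping at the first tail. In expectation at most $2A$ of these are needed.

By Theorem 1 of [7], if $c>1$ and $\epsilon>0$ are known and $cp\le1-\epsilon$, a $cp$-coin can be made from at most $9.5c/\epsilon$ tosses of a $p$-coin in expectation. Take $p=1-\alpha$, $c=1/\beta$ and $\epsilon=1/(2A)$. Each of our coins then costs at most $38A$ proposals in expectation.

Finally, $\mathsf E\beta^N\le2A\gamma\le1/(2A^2)$. A round thus uses at most $(76A^2+1)/(2A^2)$ proposals in expectation, and the mean number of rounds is at most two. □

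## 6. Storage models and spin systems.

**6.1. *Storage models.*** The store considered in [3] has capacity $K$, Poisson arrivals of rate $\lambda$, exponential inputs of mean $1/\mu$ and release rate $r$. Suppose that $r>0$ and that $1/r$ is locally integrable on $(0,K]$. Let $m_1$ be the law on $[0,K]$ with distribution function

$$G(x)=\exp\Big(-\lambda\int_x^K\frac{du}{r(u)}\Big).$$

Let $m_2$ be the law of the minimum of $K$ and one input, and take $w\propto\mathbb 1\{0\le x_1\le x_2\le K\}$. This satisfies (1), with extreme states $(0,0)$ and $(K,K)$.

By lack of memory, redrawing $x_2$ adds an input to the content $x_1$. Redrawing $x_1$ releases the content $x_2$ until the next arrival. The stationary content before an arrival therefore has the law of $x_1$, which is proportional to $e^{-\mu x}\,dG(x)$. For $r(u)=\beta u$ this is formula (19) of [3].

The race here takes the first proposal which respects $x_1\le x_2$, as in the slice sampler coupling of [13]. Choosing coordinate 2 with first proposal $K$, and then coordinate 1, couples all paths, so $t_{\rm mix}<\infty$. Theorem 5.1 thus applies for every such release rule, whether or not the store can empty. No small set or residual kernel has to be chosen.

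**6.2. *Order constraints.*** Any product law conditioned on an event of positive probability defined by inequalities $x_i\le x_j$ satisfies (1). To test the bounds, take the uniform law on $0\le x_1\le\cdots\le x_d\le1$, with $x_0=0$ and $x_{d+1}=1$.

An update gives $x_i$ the mean $(x_{i-1}+x_{i+1})/2$. For the extreme paths put

$$\delta_{n,i}=\mathsf E(U_{n,i}-L_{n,i}),\qquad \Psi_n=\sum_ii(d+1-i)\,\delta_{n,i},\qquad t_0=d(d+1)^2/4.$$

Summation by parts gives

$$\Psi_{n+1}=\Psi_n-\frac1d\sum_i\delta_{n,i}\le(1-1/t_0)\Psi_n .$$

Each marginal density is at most $d$, so $W_n\le\Psi_n\le t_0e^{-n/t_0}$. Theorem 4.4(iii) gives $\mathsf ET=O(d^3\log d)$. This is the order of the mixing time found by Randall and Winkler [17], so in this example exactness costs only a constant factor.

**6.3. *Ferromagnets.*** Condition (1) holds for

$$w(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j-\sum_{i<j}V_{ij}(x_i-x_j)\Big)\,\mathbb 1\{x\in[-R,R]^d\}$$

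whenever $J_{ij}\ge0$ and the $V_{ij}$ are finite convex functions. The single-site measures on $[-R,R]$ are arbitrary. On every graph and at every temperature, Theorem 5.1 gives exact samples within a logarithmic factor of the Gibbs mixing time. By Theorem 4.4(iv), the coupling also has the optimal geometric rate.

Finally, consider the lattice $\varphi^4$ model on $\mathbb R^d$, with Lebesgue density proportional to

$$\exp\Big(\sum_{i<j}J_{ij}x_ix_j-\sum_i(x_i^4+bx_i^2)\Big),\qquad J_{ij}\ge0.$$

Suppose that $|b|$ and the total interaction at each site are bounded independently of $d$. With $g\propto\exp(-\sum_ix_i^4/2)$, the inequalities in Proposition 5.2 hold with $A=e^{O(d)}$ and $B=[-R,R]^d$ for some $R=O(d^{1/4})$. An exact draw from the untruncated model then costs at most one run of the algorithm on this box, together with a bounded mean number of envelope proposals.
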